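# Structural Independence from a Single Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

An independence is *structural* if it holds in every distribution that a model allows. Data come from only one distribution. We show that one typical distribution already decides structural independence, for all real analytic variables at once.

Formally, let $G$ be a finite directed acyclic graph whose nodes take values in cubes. Let $X,Y,Z$ be analytic functions of the nodes, of any dimension and rank. We construct a set of nodes $\mathcal H(X|z)$ that combines $d$-separation with the history of Mayer's theory. For a typical Bayesian network $P$ on $G$, every such triple, and almost every $z$, the variables $X$ and $Y$ are independent given $Z=z$ if and only if $\mathcal H(X|z)\cap\mathcal H(Y|z)=\emptyset$. The variables may be chosen after $P$.

The networks with this property contain a dense $G_\delta$ set in total variation. They also arise almost surely from arbitrarily small random $C^\infty$ perturbations of positive Lipschitz networks. No distribution decides structural independence for all $C^\infty$ variables.

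As an application, causal discovery by structural independence remains sound when the variables are found by searching the observed distribution.

# 1 Introduction

Mayer [1] characterized the conditional independences that follow from the independence of a family of background variables, and proposed to use them for causal discovery. His criterion concerns all distributions of a model, while an observer has access to one. We ask when one is enough. We treat arbitrary Bayesian networks, so that independent background variables are the case of a graph without edges.

Let $G$ be a directed acyclic graph on $I=\{1,\dots,n\}$. Node $i$ takes values in $\Omega_i=[0,1]^{d_i}$, where $d_i\ge1$. Let $\Omega=\prod_i\Omega_i=[0,1]^d$, with projections $U_i$ and uniform distribution $\mathbb P$. Write $u_{(j)}=(u_j,u_{\mathrm{PA}(j)})$ for the values of $j$ and its parents, and $\Omega_{(j)}$ for their range. Let $\triangle(G)$ be the set of distributions with an almost everywhere positive density

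$$p(u)=\prod_{j\in I}p_j(u_{(j)}),\qquad p_j\ge0,\qquad\int p_j\,du_j=1 .$$

We call the $p_j$ kernels, and give $\triangle(G)$ the metric $\|p-q\|_{L^1}$.

An *analytic variable* is a vector-valued map on $\Omega$ that is real analytic on a neighborhood of $\Omega$. Nodes, polynomials, and neural networks with analytic activations are examples. We assume neither injectivity nor constant rank. A variable may ignore some nodes, so hidden nodes are allowed.

**Unless stated otherwise**, $X,Y,Z$ are analytic variables. Their conditional independence is *structural* if $X\perp\!\!\!\perp_QY\mid Z$ for all $Q\in\triangle(G)$.

For a graph without edges and a triple fixed in advance, an independence that is not structural is rare [1, Corollary 6.4.4]. But the appeal of the theory is that one may search among functions of the observations, and the functions found will depend on $P$.

**Example 1.1**: Let $G$ have two scalar nodes and no edges. Let $F$ be the distribution function of $U_1$ under $P$. Then $\cos2\pi(F(U_1)+U_2)$ is independent of $U_2$ under $P$. This independence is not structural, as one sees by concentrating $U_1$ near a point.

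So each distribution has accidental independences of its own. Our main result says that for a typical distribution, none of them is analytic.

**Theorem 1.2**: There is a dense $G_\delta$ set of $P\in\triangle(G)$ such that, for all analytic $X,Y,Z$,

$$X\perp\!\!\!\perp_PY\mid Z\quad\Leftrightarrow\quad\mathcal H(X|Z)\cap\mathcal H(Y|Z)\overset{\text{a.s.}}{=}\emptyset\quad\Leftrightarrow\quad\forall Q\in\triangle(G):X\perp\!\!\!\perp_QY\mid Z .$$

Here $\mathcal H$ is the history of Definition 3.3, which does not involve $P$. The full statement, Theorem 6.2, holds separately for almost every value of $Z$. It also holds with probability one for a random smooth network.

The proof compares two quantities. At scale $2^{-m}$, an accidental independence imposes $2^{cm}$ separate conditions on the kernels. To the precision at which these conditions are visible, an analytic triple is described by polynomially many bits in $m$. The main work is to isolate the conditions, because contributions from distant parts of a fibre of $Z$ can cancel.

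In Section 2, we discuss earlier work. In Section 3, we construct the history. In Section 4, we find a region in which no cancellation occurs, and in Section 5 we perturb the kernels there. Section 6 proves the main theorem. Sections 7 to 9 contain counterexamples, applications and open questions.

# 2 Related work

For sets of nodes, structural independence is $d$-separation [4]. A distribution is *faithful* if it has no other independences between sets of nodes. Almost all linear Gaussian networks [5] and almost all discrete networks [6] are faithful. Boeken, Forré and Mooij [7, Theorem 5] prove that the faithful distributions are open and dense in total variation among all distributions that are Markov for $G$. These results concern finitely many statements fixed by the graph.

Garrabrant [2] introduced histories for arbitrary variables on a finite product space. In [3], this is applied to functions of the nodes of a discrete network. A finite space has only finitely many partitions, so the difficulty of Example 1.1 does not arise there. Mayer [1] extended histories to arbitrary measurable variables and independent families, and suggested an extension to conditional systems [1, Section 10.2]. His genericity result handles countably many prescribed triples. Our setting is narrower than his in its variables and spaces. In return it allows edges and treats all triples with the same distribution.

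Statements about uncountably many functions of one distribution occur in independent component analysis. By the Darmois–Skitovich theorem, independent linear forms of independent variables share no non-Gaussian variable [8]. For unrestricted nonlinear maps there is no such rigidity [9]. Manring and Huang [10] recover identifiability for analytic invertible mixing when the source densities have kinks. The contrast between analytic maps and less regular densities is thus present in their work. We know of no earlier result that covers arbitrary analytic conditioning variables, non-invertible maps and dependent nodes.

Several of our tools are borrowed. The restriction to ancestors follows the moralization criterion [11], and the edge rule in Definition 3.1 resembles the Bayes-ball rules [12]. Lemma 3.7 adapts Garrabrant's polynomial factorization argument [2]. Comparing metric entropies to exclude a functional representation goes back to Vitushkin and Kolmogorov, see [13]. Decoupling was used to bound small-ball probabilities of polynomials by Costello, Tao and Vu [14].

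# 3 Construction of the history

Let $\mathrm{An}(X)$ consist of the nodes on which $X$ depends, together with their ancestors. A set of nodes is *ancestral* if it contains the parents of its elements. We write $\overline J=I\setminus J$.

Let $\mathbb P_z$ be a regular conditional distribution of $\mathbb P$ given $Z=z$. We choose it so that the nodes on which $Z$ does not depend remain uniform and independent of everything else. If $P\in\triangle(G)$ has density $p$, its conditional distribution $P_z$ is the normalization of $p\cdot\mathbb P_z$, for almost every $z$. Here "almost every" refers to the law of $Z$, whose nullsets do not depend on $P$.

We call a node $i$ *fixed at $z$* if $U_i$ is $\mathbb P_z$-a.s. constant. Fixed nodes lie in $\mathrm{An}(Z)$. An edge *crosses* $J$ if exactly one of its endpoints lies in $J$.

**Definition 3.1** (disintegration, generation): A set $J\subseteq I$ *disintegrates* $z$ if

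1. $U_J$ and $U_{\overline J}$ are independent under $\mathbb P_z$, and
2. whenever an edge $i\to j$ crosses $J$ and $j\in J\cup\mathrm{An}(Z)$, the node $i$ is fixed at $z$.

It *generates* $X$ given $z$ if, in addition, $X$ is $\mathbb P_z$-a.s. a function of $U_J$.

**Lemma 3.2**: If $J$ and $K$ disintegrate $z$, so do $J\cap K$ and $J\cup K$. If both generate $X$ given $z$, so does $J\cap K$.

*Proof*: Apply condition 1 first for $J$ and then for $K$. This shows that the four blocks $J\cap K$, $J\setminus K$, $K\setminus J$, $\overline{J\cup K}$ are jointly independent, as in [1, Lemma 5.5]. Condition 1 follows for $J\cap K$ and $J\cup K$. Also, the conditional expectations given $U_J$ and given $U_K$ compose to the one given $U_{J\cap K}$. So a variable that is a function of $U_J$ and also of $U_K$ is a function of $U_{J\cap K}$.

Suppose $i\to j$ crosses $J\cap K$, with $j\in(J\cap K)\cup\mathrm{An}(Z)$. Then it crosses $J$ or $K$, and condition 2 for that set fixes $i$.

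Suppose it crosses $J\cup K$, with $j\in J\cup K\cup\mathrm{An}(Z)$. Say its inner endpoint lies in $J$. Then it crosses $J$ and $j\in J\cup\mathrm{An}(Z)$, so again $i$ is fixed. □

Since $I$ generates every variable, we can make the following definition.

**Definition 3.3** (history): The *history* $\mathcal H(X|z)$ is the smallest set that generates $X$ given $z$. We write $\mathcal H(X|Z)$ for its value at $z=Z$.

**Remark 3.4**: Without edges, condition 2 is empty, and this is the history of [1] written fibre by fibre. For every graph, Lemma 3.2 gives

$$\mathcal H((X,Y)|z)=\mathcal H(X|z)\cup\mathcal H(Y|z).\tag{1}$$

**Example 3.5**: Let $G$ be the chain $1\to2\to3$ with scalar nodes. Let $X=U_1U_2$, $Y=U_2+U_3$ and $Z=(U_2-\frac13)^2$. Then $\mathcal H(X|z)=\{1,2\}$. For $z>\frac19$, node 2 is fixed and $\mathcal H(Y|z)=\{3\}$. For $0<z<\frac19$, node 2 takes two values and $\mathcal H(Y|z)=\{1,2,3\}$.

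**Theorem 3.6** (soundness): Let $P\in\triangle(G)$. For almost every $z$ with $\mathcal H(X|z)\cap\mathcal H(Y|z)=\emptyset$, the variables $X$ and $Y$ are independent under $P_z$.

*Proof*: Let $J=\mathcal H(X|z)$, $K=\mathcal H(Y|z)$ and $A=J\cup K\cup\mathrm{An}(Z)$. By condition 2, $A$ is ancestral. Integrate out the other nodes in reverse topological order. The law of $U_A$ under $P_z$ then has density proportional to $\prod_{j\in A}p_j$ with respect to its law under $\mathbb P_z$.

Let $i\to j$ be an edge within $A$ that crosses $J$. If $j\in J\cup\mathrm{An}(Z)$, then $i$ is fixed. Otherwise $j\in K$ and $i\in J$, so the edge crosses $K$, and again $i$ is fixed.

Hence the density is a.s. a function of $U_J$ times a function of $U_{A\setminus J}$. By condition 1, these two vectors are independent under $P_z$. The first determines $X$ and the second determines $Y$. □

For the converse, we begin with a stronger hypothesis, in which the kernels need not be normalized.

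**Lemma 3.7** (splitting): Let $A=\mathrm{An}(X,Y,Z)$ and fix $z$. Suppose that $X$ and $Y$ are independent under the normalization of $\prod_{j\in A}\varphi_j(u_{(j)})\cdot\mathbb P_z$, for all positive simple functions $\varphi_j$. Then $\mathcal H(X|z)\cap\mathcal H(Y|z)=\emptyset$.

*Proof*: We work modulo $\mathbb P_z$-nullsets, and take complements in $A$. For $C\subseteq A$, let $\mathcal F_C=\sigma(U_{(j)}:j\in C)$. Call $C$ *split* if $\mathcal F_C$ and $\mathcal F_{C^c}$ are independent. By the argument of Lemma 3.2, the split sets form a Boolean algebra, on which $\mathcal F_C\cap\mathcal F_{C'}=\mathcal F_{C\cap C'}$.

Let $C$ be an atom of this algebra. We claim that $X$ or $Y$ is $\mathcal F_{C^c}$-measurable. Otherwise there are events $E\in\sigma(X)$ and $E'\in\sigma(Y)$ outside $\mathcal F_{C^c}$. Set

$$a_E(\varphi)=\int_E\prod_{j\in A}\varphi_j\,d\mathbb P_z,\qquad b_C(\varphi)=\int\prod_{j\in C}\varphi_j\,d\mathbb P_z .$$

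Choose a finite partition of each $\Omega_{(j)}$, and regard these expressions as polynomials in the values of the $\varphi_j$ on the cells. The hypothesis gives the polynomial identity

$$a_E\,a_{E'}=a_{E\cap E'}\,b_C\,b_{C^c}.\tag{2}$$

The polynomial $b_C$ is homogeneous of degree one in each $\varphi_j$ with $j\in C$. So a proper factorization must separate $C$ into nonempty sets $C'$ and $C''$. Substituting $1$ for either group shows that

$$b_C=b_{C'}\,b_{C''}.\tag{3}$$

In the same way, if $b_C$ divides $a_E$, then

$$a_E(\varphi)=b_C(\varphi)\int_E\prod_{j\in C^c}\varphi_j\,d\mathbb P_z.\tag{4}$$

If (3) held for all partitions, then $C'$ would be split, although $C$ is an atom. If (4) held for all partitions, then $1_E=\mathbb P_z(E|\mathcal F_{C^c})$, contrary to the choice of $E$. The same applies to $E'$.

So each of these finitely many identities fails for some partitions, and all of them fail for a common refinement. For that refinement, $b_C$ is irreducible and divides neither $a_E$ nor $a_{E'}$. This contradicts (2) and proves the claim.

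Let $J$ be the union of the atoms $C$ for which $X$ is not $\mathcal F_{C^c}$-measurable. Then $X$ is $\mathcal F_J$-measurable and $Y$ is $\mathcal F_{J^c}$-measurable. If an edge $i\to j$ joins $J$ and $J^c$, then $U_i$ is measurable for both of these independent $\sigma$-algebras, so $i$ is fixed. Thus $\mathcal F_J=\sigma(U_J)$ and $\mathcal F_{J^c}=\sigma(U_{J^c})$.

Finally, $A$ is ancestral and contains $\mathrm{An}(Z)$, and the nodes outside $A$ are independent of $U_A$. Therefore $J$ generates $X$ and $J^c$ generates $Y$. □

# 4 The defect of an independence

**In this section and the next**, $T=(X,Y,Z)$ satisfies $\mathrm{An}(T)=I$. Equivalently, $T$ depends on every sink, that is, on every node without children. In Section 6 we apply the results to the ancestral subgraphs of $G$.

We use maximum norms on Euclidean spaces and write $|S|$ for Lebesgue measure. The space $\mathbb R^0$ is a point of measure one. A *test function* is a 1-Lipschitz function bounded by 1. For a signed measure $\mu$, let $\|\mu\|_{BL}$ be the supremum of $|\int f\,d\mu|$ over test functions. A *box* is an open product of intervals with rational endpoints.

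## 4.1 Sheets

We first describe the conditional distributions in coordinates. A *cutoff* is a function $\chi(x)=\max(0,\min(1,2-|x-c|/\rho))$ with rational $c$ and rational $\rho>0$.

**Definition 4.1.1** (sheet): Let $\zeta$ consist of $r$ components of $Z$, let $B\subseteq\mathbb R^r$ be a box, and let $\chi$ be a cutoff. The set $D=\{u\in\Omega:\zeta(u)\in B,\ \chi(Z(u))=1\}$ is a *sheet* if the following hold.

1. On $\zeta^{-1}(B)$, the function $\chi(Z)$ takes only the values 0 and 1. For each $z\in B$, the set $D_z=D\cap\zeta^{-1}(z)$ is a whole, nonempty fibre of $Z$.
2. Every point of $D$ has $r$ coordinates in $(0,1)$ that can be replaced by $\zeta$ to give an analytic chart $(z,v)$ near that point.
3. In these charts, write $du=a(z,v)\,dz\,dv$, and let $\sigma_z=a(z,v)\,dv$ on $D_z$. Then $z\mapsto\sigma_z$ is bounded and Lipschitz on $B$ for $\|\cdot\|_{BL}$.

By the change of variables formula, $\sigma_z$ does not depend on the chart. Lebesgue measure on $D$ equals $\int_B\sigma_z\,dz$. On a sheet the values of $\zeta$ and $Z$ determine each other, so we use the letter $z$ for both. For almost every $z$, the normalization of $\sigma_z$ is $\mathbb P_z$.

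**Lemma 4.1.2**: Countably many sheets cover $\Omega$ up to a nullset.

*Proof*: Let $r$ be the maximal rank of $dZ$. Choose $r$ components $\zeta$ whose differential has rank $r$ somewhere. By analyticity it has rank $r$ almost everywhere, so preimages of nullsets under $\zeta$ are null.

By Sard's theorem, almost every $z_0$ is a regular value of $\zeta$ on each open face of $\Omega$, including the interior. Then each point of $\zeta^{-1}(z_0)$ has a chart as in condition 2, which we take to be a product of intervals. In it, membership in $\Omega$ is a condition on $v$ alone. Since $dZ$ has rank at most $r$, we have $Z=\iota(z)$ in the chart, with $\iota$ analytic.

By compactness, finitely many of these charts cover $\zeta^{-1}(B')$, for some box $B'\ni z_0$ on which all their functions $\iota$ are defined. Two of these functions either coincide on $B'$ or differ almost everywhere. So at almost every $z_1\in B'$, distinct functions take distinct values.

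For such $z_1$ and each $\iota$, choose a cutoff that equals 1 near $\iota(z_1)$ and 0 near the other values. Condition 1 holds for a sufficiently small box $B\ni z_1$ with closure in $B'$. For condition 3, use a smooth partition of unity to write $\int g\,d\sigma_z$ as a finite sum of integrals over $v$. Their integrands are bounded and Lipschitz in $z$, uniformly over test functions $g$.

There are only countably many pairs $(B,\chi)$, which proves the lemma. □

## 4.2 Polarization

Fix a sheet. To test independence, we draw two points from a fibre and exchange their values of $Y$. Let

$$\Phi^+(u,u')=(X(u),Y(u),X(u'),Y(u')),\qquad\Phi^-(u,u')=(X(u),Y(u'),X(u'),Y(u)).$$

**Definition 4.2.1** (defect): For a $\sigma_z$-integrable function $p$, let

$$e_z(p;f)=\iint(f\circ\Phi^+-f\circ\Phi^-)\,p(u)p(u')\,d\sigma_z(u)\,d\sigma_z(u').$$

The *defect* $\Delta_z(T,p)$ is the supremum of $|e_z(p;f)|$ over test functions $f$.

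If $p\ge0$ has positive integral, the defect vanishes exactly when $X$ and $Y$ are independent under the normalization of $p\cdot\sigma_z$. Indeed, independence makes $\Phi^+$ and $\Phi^-$ equal in law. For the converse, compare the laws of their first two entries.

For $p=\prod_jp_j$, the expression $e_z$ is quadratic in each $p_j$. We polarize it. For families $\eta=(\eta_j)$ and $\eta'=(\eta_j')$ of bounded Borel functions on the spaces $\Omega_{(j)}$, set

$$\Psi_z(\eta,\eta';f)=\iint(f\circ\Phi^+-f\circ\Phi^-)\prod_j\Big(\eta_j(u_{(j)})\eta'_j(u'_{(j)})+\eta'_j(u_{(j)})\eta_j(u'_{(j)})\Big)\,d\sigma_z\,d\sigma_z.\tag{5}$$

We abbreviate $\eta(u)=\prod_j\eta_j(u_{(j)})$. Then $\Psi_z(\eta,\eta;f)=2^ne_z(\eta;f)$.

Let $\hat u=(u_{(j)})_{j\in I}$. For $J\subseteq I$, let $s_J$ exchange the $j$-th entries of $\hat u$ and $\hat u'$ for all $j\in J$. Expanding the product in (5) shows that $\Psi_z(\eta,\eta';f)$ is the integral of $\bigotimes_j\eta_j\otimes\bigotimes_j\eta'_j\otimes f$ against the signed measure

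$$\kappa_z=\sum_{J\subseteq I}\sum_\pm\pm\big(s_J(\hat u,\hat u'),\,\Phi^\pm(u,u')\big)_*(\sigma_z\otimes\sigma_z).$$

**Corollary 4.2.2**: For almost every $z\in B$ with $\kappa_z=0$, we have $\mathcal H(X|z)\cap\mathcal H(Y|z)=\emptyset$.

*Proof*: In this case $e_z(\varphi;f)=0$ for all families $\varphi$ and all $f$, so Lemma 3.7 applies. □

## 4.3 Types

If $\kappa_z\neq0$, we look for a region where it has one sign and a simple support. We record the region and the relevant bounds by countable data. For a box $O\subseteq\Omega$, let $O_{(j)}$ be its projection to $\Omega_{(j)}$, and let $\frac12O$ be the concentric box with half the side lengths.

**Definition 4.3.1** (type): A *type* consists of the dimensions of $X,Y,Z$, a selection $\zeta$ of components, a cutoff $\chi$, boxes $B_0,B\subseteq\mathbb R^r$ with the closure of $B_0$ inside $B$, boxes $O,O'\subseteq\Omega$, and an integer $L\ge1$. A triple $T$ *has* this type if the following hold.

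- **(T1)** $T$ extends holomorphically to the complex $1/L$-neighborhood of $\Omega$, and is bounded there by $L$.
- **(T2)** The data $\zeta,B,\chi$ define a sheet that contains $O\cup O'$. Both bounds in condition 3 of Definition 4.1.1 are at most $L$.
- **(T3)** For $z\in B_0$, both $\sigma_z(\frac12O)$ and $\sigma_z(\frac12O')$ are at least $1/L$. For $u\in O\cup O'$ and $\rho\le1/L$, the ball of radius $\rho$ around $u$ has $\sigma_{\zeta(u)}$-measure at least $\rho^d/L$.
- **(T4)** For each sink $j$, some component of $(X,Y,\zeta)$ has a partial derivative in a coordinate of $u_j$ whose absolute value is at least $1/L$ throughout $O$. The same holds for $O'$.
- **(T5)** There is a bounded Borel function $h$, with $h\ge1/L$ everywhere or $h\le-1/L$ everywhere, such that for almost every $z\in B_0$,
$$\Psi_z(\eta,\eta';f)=\iint h(u,u')\,\eta(u)\,\eta'(u')\,f(\Phi^+(u,u'))\,d\sigma_z\,d\sigma_z.\tag{6}$$
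This is required whenever each $\eta_j$ vanishes outside $O_{(j)}$, each $\eta'_j$ vanishes outside $O'_{(j)}$, and $f$ vanishes outside the $1/L$-neighborhood of $\Phi^+(O\times O')$.

There are countably many types.

**Theorem 4.3.2** (localization): Fix a sheet of $T$. Let $S\subseteq B$ have positive measure, and suppose $\kappa_z\ne0$ for all $z\in S$. Then $T$ has a type with this sheet and with $|S\cap B_0|>0$.

*Proof*: Let $M=\{(u,u')\in D^2:\zeta(u)=\zeta(u')\}$, with the measure $\int_B\sigma_z\otimes\sigma_z\,dz$. Each of the maps

$$(u,u')\mapsto\big(\zeta(u),\,s_J(\hat u,\hat u'),\,\Phi^\pm(u,u')\big)$$

embeds $M$, because its middle entry is linear and injective. Denote the image by $\Gamma_{J,\pm}$ and the image measure by $\mu_{J,\pm}$. We call these images pieces. Then

$$\kappa:=\int_B\delta_z\otimes\kappa_z\,dz=\sum_{J,\pm}\pm\mu_{J,\pm}.$$

By condition 1 for sheets, each piece is relatively closed in the region $\{z\in B\}$. By condition 2, it is an analytic submanifold of dimension $2d-r$, apart from a relatively closed set that comes from $\partial\Omega$. That set is null for $(2d-r)$-dimensional Hausdorff measure. On the manifold, $\mu_{J,\pm}$ has a positive continuous density with respect to this Hausdorff measure.

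Two analytic submanifolds of equal dimension coincide near almost every point of their intersection. Indeed, on a connected chart of one of them, the local equations of the other hold either identically or only on a nullset.

So almost every point of $\Gamma_{\emptyset,+}$ has a neighborhood in which each piece is either empty or equal to $\Gamma_{\emptyset,+}$. In that neighborhood $\kappa=h\cdot\mu_{\emptyset,+}$ with $h$ continuous. At $|\kappa|$-almost every such point, $h\ne0$.

The hypothesis gives $|\kappa|\{z\in S\}>0$. The maps $s_J$ and the exchange of the two values of $Y$ preserve $z$ and $|\kappa|$, and they permute the pieces transitively. Hence $|\kappa|(\Gamma_{\emptyset,+}\cap\{z\in S\})>0$. We can therefore choose a point of this set, coming from $(u_0,u_0')\in M$, such that

- $u_0$ and $u_0'$ are interior points of $\Omega$;
- near the point, $\kappa=h\cdot\mu_{\emptyset,+}$ with $h$ continuous and nonzero;
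- every neighborhood of $z_0=\zeta(u_0)$ meets $S$ in positive measure;
- for each sink $j$, the derivative of $(X,Y,\zeta)$ in $u_j$ is nonzero at $u_0$ and at $u'_0$.

The last condition excludes only a nullset. This is because $T$ depends on every sink, $Z$ is a function of $\zeta$ on $D$, and the zero set of a nonzero analytic function is null.

Take a product neighborhood of the chosen point on which $h$ has one sign and is bounded away from zero and infinity. Choose sufficiently small boxes with $u_0\in\frac12O$ and $u_0'\in\frac12O'$, and then a sufficiently small box $B_0\ni z_0$. Disintegrating $\kappa=h\cdot\mu_{\emptyset,+}$ over $z$ gives (T5) for large $L$. The charts at $u_0$ and $u'_0$ give (T3), and continuity gives (T4). Conditions (T1) and (T2) hold for all large $L$. □

# 5 Random perturbations

Fix a smooth function $\psi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and has support in $(-2,2)$. For $a\in2^{-m}\mathbb Z^{d_i}$, define the bump $\psi_a(u_i)=\prod_s\psi(2^m(u_{i,s}-a_s))$. We use only bumps whose support lies in $\Omega_i$.

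**Definition 5.1** (perturbation): A *dipole* of level $m$ for node $j$ is a function

$$b(u_{(j)})=\big(\psi_a(u_j)-\psi_{a'}(u_j)\big)\prod_{i\in\mathrm{PA}(j)}\psi_{a_i}(u_i),\qquad a\ne a'.$$

For each node, level and dipole, take two coefficients $\xi_b$ and $\xi'_b$. All coefficients are independent and uniform on $[-1,1]$. Set

$$W_j=\sum_{m\ge1}2^{-m^2}\sum_{b\text{ of level }m\text{ for }j}(\xi_b+\xi'_b)\,b .$$

Level $m$ has $2^{O(m)}$ dipoles. So $W_j$ is smooth, and each of its derivatives has a deterministic bound. Moreover $\int W_j\,du_j=0$.

**For the rest of this section**, fix positive Lipschitz kernels $p^0_j$. Fix $\lambda>0$ so small that the kernels $p_j=p_j^0+\lambda W_j$ are always positive, and let $p=\prod_jp_j$. Fix also a type and a number $\alpha\in(0,1)$. Let $\mathcal K$ be the set of triples of this type.

Constants $C$ and the meaning of "$m$ large" may depend on these data. They do not depend on $T\in\mathcal K$ or on the coefficients. By (T1), all $T\in\mathcal K$ are $C$-Lipschitz. Put

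$$N=\lfloor2^{m/(2n+4)}\rfloor,\qquad\gamma=2^{-m/2},\qquad\theta_m=2^{-(2n+1)m^2}.$$

We now select $N$ places at which the perturbations do not interfere with each other.

**Definition 5.2** (configuration): Let $T\in\mathcal K$ and $T^\circ=(X,Y,\zeta)$. A *configuration* consists of points $u^1,\dots,u^{2N}\in\frac12O$ and $u'^1,\dots,u'^{2N}\in\frac12O'$ such that $\zeta(u^k)=\zeta(u'^k)=:z_k\in B_0$ for $k\le N$. It is *separated* if (T5) holds at every $z_k$, and each of the two sequences satisfies the following conditions.

(a) $|u_j^k-u_j^l|\ge\gamma$ for all nodes $j$ and all $k\ne l$.

(b) Let $k\le N$ and $(l_j)\in\{1,\dots,2N\}^I$, with $l_j\ne k$ for some sink $j$. Then
$$\big|T^\circ(u_1^{l_1},\dots,u_n^{l_n})-T^\circ(u^k)\big|\ge\gamma .$$

For $S\subseteq B_0$, we draw a *random configuration over $S$* as follows. The $z_k$ are independent and uniform on $S$. Given these, the points $u^k$ and $u'^k$ with $k\le N$ are drawn independently from the normalized restrictions of $\sigma_{z_k}$ to $\frac12O$ and $\frac12O'$. The remaining points are independent and uniform on their boxes.

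**Lemma 5.3**: Let $m$ be large and $|S|\ge\alpha|B_0|$. Then a random configuration over $S$ is separated with probability at least $\frac12$.

*Proof*: The points $u^1,\dots,u^{2N}$ are independent, and by (T3) their densities are at most $C$. So each inequality in (a) fails with probability at most $C\gamma$.

An inequality in (b) involves at most $n+1$ points, whose joint density is at most $C$. Take a sink $j$ with $l_j\ne k$, and the scalar coordinate of $u_j^{l_j}$ given by (T4). It occurs once in the mixed point and does not occur in $u^k$. With all other coordinates held constant, the inequality can fail only within an interval of length $2L\gamma$. So it also fails with probability at most $C\gamma$.

The same holds for the second sequence. The total probability of failure is at most $CN^{n+1}\gamma$, which tends to zero. □

Given a separated configuration and $k\le N$, define a dipole $\eta_{j,k}$ of level $m$ for each node $j$. Its grid points $a$, $a'$ and $a_i$ are those nearest to $u_j^k$, $u_j^{N+k}$ and $u_i^k$. Define $\eta'_{j,k}$ likewise from the second sequence. Finally, define the test function

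$$f_k(x)=\max\big(0,\ \gamma/2-|x-\Phi^+(u^k,u'^k)|\big).$$

**Lemma 5.4** (diagonal form): For large $m$, the number

$$\Psi_{z_k}\big((\eta_{j,k_j})_j,\,(\eta'_{j,k'_j})_j;\,f_k\big)$$

vanishes unless $k_j=k'_j=k$ for all $j$. In that case its value $c_k$ satisfies $|c_k|\ge2^{-Cm}$.

*Proof*: For large $m$ the support conditions of (T5) hold, so we may use (6). Let $(u,u')\in D_{z_k}^2$ be a point at which its integrand is nonzero.

Each $u_j$ lies within $3\cdot2^{-m}$ of $u_j^{l_j}$, for some $l_j\in\{k_j,N+k_j\}$. If $i$ is a parent of $j$, then $u_i$ also lies within $3\cdot2^{-m}$ of $u_i^{k_j}$. Hence (a) gives

$$l_i=k_j\qquad\text{for every edge }i\to j.\tag{7}$$

Since $\zeta(u)=z_k$ and $f_k(\Phi^+(u,u'))\ne0$, we have $|T^\circ(u)-T^\circ(u^k)|<\gamma/2$. Replacing $u$ by $(u_j^{l_j})_j$ changes $T^\circ$ by at most $C2^{-m}<\gamma/2$. So (b) gives $l_j=k$ for every sink $j$.

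If $l_j=k$, then $k_j=k$, and by (7) we get $l_i=k$ for all parents $i$ of $j$. Every node has a directed path to a sink. Therefore $l_j=k_j=k$ for all $j$. The same argument applies to $u'$, which proves the first claim.

It also shows that only the positive bumps of the dipoles contribute, so the integrand has one sign. On the balls of radius $2^{-m-1}$ around $u^k$ and $u'^k$, the dipoles equal 1 and $f_k\circ\Phi^+\ge\gamma/4$. By (T3) and (T5), $|c_k|\ge L^{-3}2^{-2d(m+1)}\gamma/4$. □

This gives a very small probability of accidental independence for each single triple. Define

$$S(T,\theta)=\{z\in B_0:\Delta_z(T,p)\le\theta\}.$$

The defect is continuous in $z$ and in the coefficients, so the events below are measurable.

**Lemma 5.5**: For large $m$ and every $T\in\mathcal K$,

$$\Pr\big(|S(T,\theta_m)|\ge\alpha|B_0|\big)\le e^{-N}.$$

*Proof*: First fix a separated configuration. Let $E$ be the event that $|e_{z_k}(p;f_k)|\le\theta_m$ for all $k\le N$.

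Write $\xi_{j,k}$ for the unprimed coefficient of $\eta_{j,k}$, and $\xi'_{j,k}$ for the primed coefficient of $\eta'_{j,k}$. By (a), these are $2nN$ distinct random variables. Group them into the $2n$ blocks $(\xi_{j,k})_k$ and $(\xi'_{j,k})_k$, and condition on all other coefficients.

Take an independent copy of each block, marked by a tilde. Choosing the original or the copy in each block gives $4^n$ densities. Form the alternating sum of $e_{z_k}(p;f_k)$ over these choices. Under the integral, it factors over the nodes. At node $j$, the mixed second difference of $p_j(u_{(j)})p_j(u'_{(j)})$ is the $j$-th factor in (5), with

$$\eta_j=\lambda2^{-m^2}\sum_l(\xi_{j,l}-\tilde\xi_{j,l})\,\eta_{j,l},\qquad\eta'_j=\lambda2^{-m^2}\sum_l(\xi'_{j,l}-\tilde\xi'_{j,l})\,\eta'_{j,l}.$$

By multilinearity and Lemma 5.4, the alternating sum equals

$$(\lambda2^{-m^2})^{2n}\,c_k\prod_j(\xi_{j,k}-\tilde\xi_{j,k})(\xi'_{j,k}-\tilde\xi'_{j,k}).\tag{8}$$

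Suppose $E$ holds for all $4^n$ choices. Then (8) has absolute value at most $4^n\theta_m$. So the product over $j$ has absolute value at most $2^{-m^2+Cm}\le2^{-2nm}$. Thus, for each $k$, one of its $2n$ differences has absolute value at most $2^{-m}$.

These $N$ events are independent, and each has probability at most $2n2^{-m}$. By Lemma A.2, and after averaging over the other coefficients,

$$\Pr(E)\le(2n2^{-m})^{N/4^n}.\tag{9}$$

Now draw a random configuration over $B_0$, independently of the coefficients. Consider the event that it is separated and that all $z_k$ lie in $S(T,\theta_m)$. Conditioning on the configuration bounds its probability by the right side of (9).

Instead, condition on coefficients for which $|S(T,\theta_m)|\ge\alpha|B_0|$. All $z_k$ then lie in this set with probability at least $\alpha^N$. Given that they do, we have a random configuration over $S(T,\theta_m)$, which is separated with probability at least $\frac12$ by Lemma 5.3. Comparing the two estimates gives

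$$\Pr\big(|S(T,\theta_m)|\ge\alpha|B_0|\big)\le2\alpha^{-N}(2n2^{-m})^{N/4^n}.$$

This is at most $e^{-N}$ for large $m$. □

To pass to all triples of the type, we need the defect to depend continuously on the triple.

**Lemma 5.6**: Let $T,\tilde T\in\mathcal K$ satisfy $\sup_\Omega|T-\tilde T|\le\varepsilon$, with $\varepsilon$ small. Then for all $z\in B_0$,

$$|\Delta_z(T,p)-\Delta_z(\tilde T,p)|\le C\varepsilon^{1/(r+2)}.$$

*Proof*: Let $\delta=\varepsilon^{1/(r+2)}$. Let $\omega$ be a probability density on the $\delta$-ball of $\mathbb R^r$, with supremum and Lipschitz constant at most $C\delta^{-r-1}$. For a test function $g$ on $\Omega$,

$$\int_\Omega g\,\chi(Z)\,\omega(z-\zeta)\,du=\int_B\omega(z-z')\int g\,d\sigma_{z'}\,dz'.$$

By (T2), the right side is within $L\delta$ of $\int g\,d\sigma_z$. Replacing $T$ by $\tilde T$ changes the left side by at most $C\varepsilon\delta^{-r-1}=C\delta$. Hence $\|\sigma_z-\tilde\sigma_z\|_{BL}\le C\delta$.

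The integrand of $e_z(p;f)$ is bounded and Lipschitz, uniformly over test functions $f$. It changes by at most $C\varepsilon$ when $T$ is replaced by $\tilde T$. The claim follows by replacing the integrand and then each of the two measures. □

**Theorem 5.7**: Almost surely there is $\theta>0$ such that $|S(T,\theta)|<\alpha|B_0|$ for all $T\in\mathcal K$.

*Proof*: By Lemma A.1, $\mathcal K$ contains a $2^{-m^3}$-net with at most $\exp(Cm^{3d+3})$ elements. By Lemma 5.5, every element $\tilde T$ of the net satisfies $|S(\tilde T,\theta_m)|<\alpha|B_0|$, except with probability at most $\exp(Cm^{3d+3}-N)$. This tends to zero, because $N$ grows exponentially in $m$.

For large $m$, Lemma 5.6 gives $S(T,\theta_m/2)\subseteq S(\tilde T,\theta_m)$, where $\tilde T$ is a nearest element of the net. So almost surely $\theta=\theta_m/2$ works for some $m$. □

# 6 The fundamental theorem for a single distribution

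**Definition 6.1**: A distribution $P\in\triangle(G)$ is *analytically faithful* if, for all analytic $X,Y,Z$ and almost every $z$,

$$X\perp\!\!\!\perp_{P_z}Y\quad\Leftrightarrow\quad\mathcal H(X|z)\cap\mathcal H(Y|z)=\emptyset .$$

The exceptional set of values $z$ may depend on the triple.

**Theorem 6.2**: Let $G$ be a finite directed acyclic graph whose nodes take values in cubes.

1. Let $p_j^0$ be positive Lipschitz kernels, and let $\lambda>0$ be so small that all $p_j^0+\lambda W_j$ are always positive. Then the network with these perturbed kernels is almost surely analytically faithful.
2. The analytically faithful distributions contain a dense $G_\delta$ subset of $\triangle(G)$.

*Proof*: For an ancestral set $A$, the marginal of $Q\in\triangle(G)$ on $A$ has density $q_A=\prod_{j\in A}q_j$. Sections 4 and 5 apply to the subgraph on $A$.

Choose a nonempty ancestral set $A$, a type for this subgraph, and a rational $\alpha\in(0,1)$. Let $\mathcal U$ be the interior of the set of $Q\in\triangle(G)$ such that

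$$\big|\{z\in B_0:\Delta_z(T,q_A)=0\}\big|\le2\alpha|B_0|\qquad\text{for all }T\text{ of this type}.\tag{10}$$

Let $\mathcal G$ be the intersection of these countably many open sets. We prove three claims.

(i) *The perturbed network $P$ lies almost surely in $\mathcal G$.* Fix one of the sets $\mathcal U$, and take $\theta$ from Theorem 5.7. For $Q\in\triangle(G)$ and $T$ of the given type, let $\rho(z)=\int|p_A-q_A|\,d\sigma_z$. Then $\int_B\rho\,dz\le\|p-q\|_{L^1}$. By (T2),

$$|\Delta_z(T,p_A)-\Delta_z(T,q_A)|\le2\rho(z)\big(2L\sup p_A+\rho(z)\big).$$

Suppose $\|p-q\|_{L^1}$ is sufficiently small. By Markov's inequality, the right side is then at most $\theta$ outside a set of measure $\alpha|B_0|$. The required smallness does not depend on $T$. Outside this set and $S(T,\theta)$, the defect of $q_A$ is positive. So (10) holds in a neighborhood of $P$.

(ii) *Every $P\in\mathcal G$ is analytically faithful.* The implication '$\Leftarrow$' is Theorem 3.6. For '$\Rightarrow$', let $A=\mathrm{An}(T)$. If $A$ is empty, both histories are empty. Otherwise regard $T$ as a triple on the subgraph on $A$, fix a sheet, and let

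$$S=\{z\in B:\Delta_z(T,p_A)=0\text{ and }\kappa_z\ne0\}.$$

If $|S|>0$, then Theorem 4.3.2 gives a type with $|S\cap B_0|>0$. This contradicts (10) for small $\alpha$.

Hence $\kappa_z=0$ for almost every $z\in B$ at which $X\perp\!\!\!\perp_{P_z}Y$. As in Corollary 4.2.2, the hypothesis of Lemma 3.7 then holds, so the histories in $G$ are disjoint. By Lemma 4.1.2, countably many sheets account for almost every value of $Z$.

(iii) *$\mathcal G$ is dense.* Exchanging kernels one at a time in topological order gives

$$\|q-p^0\|_{L^1}\le\sum_j\mathbb E_Q\int\big|q_j(u_j,U_{\mathrm{PA}(j)})-p^0_j(u_j,U_{\mathrm{PA}(j)})\big|\,du_j .$$

Each $q_j$ can be approximated in the norm on the right by positive smooth functions. Normalizing them in $u_j$ at most doubles the error. So networks with positive smooth kernels are dense. By (i), letting $\lambda\to0$, each of them is a limit of elements of $\mathcal G$. □

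*Proof of Theorem 1.2*: Let $P\in\mathcal G$. Conditional independence given $Z$ means independence under almost every $P_z$, so the first two statements are equivalent. The second implies the third by Theorem 3.6, and the third implies the first. □

# 7 Two counterexamples

Theorem 6.2 provides $C^\infty$ densities that are faithful for analytic variables. Neither of these two regularity classes can be replaced by the other.

**Example 7.1** (smooth variables): Let $P\in\triangle(G)$ be arbitrary, and let $s$ be a scalar coordinate of a node without parents. Choose four disjoint closed intervals $C_{ab}$, for $a,b\in\{0,1\}$, in which $s$ lies with equal positive probability. Let $g$ be a smooth function that vanishes exactly on their union. Set $Z=(g(s),s\,g(s))$. Let $X$ and $Y$ be smooth functions of $s$ with $(X,Y)=(a,b)$ on $C_{ab}$.

If $Z\ne0$, then $Z$ determines $X$ and $Y$. Given $Z=0$, the pair $(X,Y)$ is uniform on $\{0,1\}^2$. So $X\perp\!\!\!\perp_PY\mid Z$. Doubling the density on $\{s\in C_{00}\}$ and normalizing stays within $\triangle(G)$ and destroys the independence. Thus every distribution has an accidental independence between $C^\infty$ variables.

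**Example 7.2** (analytic densities): Let $d\ge2$, and let $P$ have a positive analytic density. Take two scalar coordinates $s_1$ and $s_2$. Following the Darmois construction (see [9]), let $R$ be the conditional distribution function of $s_2$ given $s_1$, evaluated at $s_2$.

Then $R$ is analytic, uniform, and independent of $s_1$. Hence $\cos2\pi(R+s_1)$ is independent of $s_1$ as well. At least one of these two variables depends on $s_1$ as a function. Its unconditional history then meets that of $s_1$, so $P$ is not analytically faithful.

Networks with positive analytic kernels are dense. So for $d\ge2$, the dense $G_\delta$ set in Theorem 6.2 cannot be taken open, in contrast to the case of node variables [7].

# 8 Applications

In this section $P$ is analytically faithful. First, ordinary conditional independence inherits the composition property of structural independence.

**Corollary 8.1**: For analytic variables, $X\perp\!\!\!\perp_PY\mid Z$ and $X\perp\!\!\!\perp_PY'\mid Z$ imply $X\perp\!\!\!\perp_P(Y,Y')\mid Z$. In particular, analytic variables that are pairwise independent given $Z$ are jointly independent given $Z$.

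*Proof*: Apply (1), and then induction on the number of variables. □

Next, a directed path cannot be blocked by a summary that loses information about each of its nodes.

**Corollary 8.2**: Let $i_0\to\dots\to i_l$ be a directed path, and let $Z$ be analytic. For almost every $z$ with $U_{i_0}\perp\!\!\!\perp_{P_z}U_{i_l}$, some node of the path is fixed at $z$.

*Proof*: Suppose none is fixed. If $i\notin\mathcal H(U_i|z)$, then $U_i$ is independent of itself under $\mathbb P_z$, and so $i$ is fixed. Hence each endpoint lies in its own history. Condition 2 of Definition 3.1, applied backwards along the path, puts $i_0$ in $\mathcal H(U_{i_l}|z)$. So the histories meet. □

For example, in a chain $1\to2\to3$, an analytic function of $U_2$ that screens off $U_1$ from $U_3$ must determine $U_2$ almost surely.

Finally, we return to causal discovery. The following inference is due to Garrabrant [2] and Mayer [1, Example 9.3] in the unconditional case. There, the observed independence is assumed to be structural. We can now derive that assumption.

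**Corollary 8.3**: Let $V_1,V_2,Z$ and $R=g(V_1,V_2,Z)$ be analytic variables, where $g$ is Borel and injective in its first argument. If $V_1\perp\!\!\!\perp_PR\mid Z$, then $\mathcal H(V_1|Z)\subseteq\mathcal H(V_2|Z)$ almost surely.

*Proof*: The variable $V_1$ is a Borel function of $(R,V_2,Z)$. By (1), $\mathcal H(V_1|z)\subseteq\mathcal H(R|z)\cup\mathcal H(V_2|z)$. By faithfulness, $\mathcal H(V_1|z)$ is disjoint from $\mathcal H(R|z)$ for almost every $z$. □

To apply this, let $G$ have no edges, and let its nodes be the exogenous variables of an acyclic structural causal model with analytic mechanisms. Suppose $V_1$ depends on an exogenous variable that enters no other mechanism. Other exogenous variables may be shared, so hidden confounding is allowed. With $Z$ constant, the corollary shows that $V_2$ depends on this private variable too. Hence $V_1$ is an ancestor of $V_2$.

The function $g$ may be fitted to the observed distribution. The only genericity assumption concerns the law of the exogenous variables, and the same laws work for all analytic mechanisms and all such $g$.

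# 9 Further work

## 9.1 Unbounded nodes

We use compactness to control fibres and to count triples. Nodes in $\mathbb R^{d_i}$ can be moved to a cube by a coordinatewise bijection, but the theorem then covers only variables that extend analytically to the boundary. It would be useful to treat all polynomial variables under a tail condition.

## 9.2 Finite samples

Our results concern exact independence. Theorem 5.7 bounds the defect from below, uniformly within a type and outside a small set of values $z$. The bounds are very weak. We do not know useful sample sizes for a search over a given class of variables.

## 9.3 Other constraints

Networks with hidden nodes satisfy equations that are not conditional independences. One can ask whether a single typical distribution also decides these for all analytic variables.

# A Two standard estimates

**Lemma A.1** (cf. [13]): Fix $L$ and the dimension of the values. For small $\varepsilon$, any set of maps satisfying (T1) contains an $\varepsilon$-net for the supremum norm on $\Omega$ with at most $\exp(C\log^{d+1}(1/\varepsilon))$ elements.

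*Proof*: Cover $\Omega$ by $C$ cubes of radius $1/(4L)$ with centers in $\Omega$. By Cauchy's estimates, the Taylor term of multidegree $\beta$ is at most $L2^{-(\beta_1+\dots+\beta_d)}$ on such a cube. So it suffices to record the $O(\log^d(1/\varepsilon))$ terms of degree at most $C\log(1/\varepsilon)$, each to accuracy $\varepsilon^2$. Two maps with the same record are within $\varepsilon$. Choose one map for each record that occurs. □

**Lemma A.2** (decoupling, cf. [14]): Let $\xi_1,\dots,\xi_q$ be independent random vectors, with independent copies $\tilde\xi_1,\dots,\tilde\xi_q$. Let $E$ be a measurable condition on such vectors. The probability that $E$ holds for all $2^q$ choices between originals and copies is at least $\Pr(E)^{2^q}$.

*Proof*: Conditionally on all other vectors, an event holds for both $\xi_1$ and $\tilde\xi_1$ with the square of its conditional probability. By Jensen's inequality, the doubled event has probability at least $\Pr(E)^2$. Apply this to the doubled event and $\xi_2$, and continue. □
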